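# Derivative Bounds for Spectral Functions: The Best Constant in Even Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a symmetric function on $\mathbb R^n$ whose derivative of order $k\ge2$ is continuous and has norm at most $L$. We show that the $k$-th derivative of the associated spectral function, measured in the Frobenius norm, is at most $(k-1)L$. For every even $k$, no smaller factor works in all dimensions. For odd $k$ the best such factor is at least $\max\{(k-1)^{(k-2)/(k-1)},\,k-5\}$. In particular the Lipschitz constant of the Hessian, unlike that of the gradient, can increase. In the Schatten $p$-norm, $2\le p\le\infty$, the best factor has order $n^{1-2/p}$ for each fixed $k\ge2$.

**Keywords:** spectral function, higher derivatives, best constant, Lipschitz Hessian, unitarily invariant norm, matrix pencil.

**2020 Mathematics Subject Classification:** 47A55, 15A18, 15A60, 26D10.

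## 1 Introduction

This paper concerns the size of the derivatives of a *spectral function*

$$F(A)=f(\lambda(A)),$$

where $\lambda(A)$ lists the eigenvalues of a real symmetric matrix $A$ and $f$ is invariant under permutations of its arguments. Bounds on these derivatives govern the step sizes and complexity of cubic regularization and higher-order optimization methods [13, 12]. They also enter invariance principles for spectrahedra [2].

The qualitative theory is well developed. The function $F$ is $\mathcal C^k$ exactly when $f$ is: see Ball [3], Sylvester [18] and Šilhavý [16]. Formulae for the higher derivatives appear in [7, 15]. In order two, the Hessian formula of Lewis and Sendov [11] gives more. It has two terms. One is a value of $\nabla^2f$, and the other involves divided differences of $\nabla f$, each of which is an average of second derivatives of $f$. It follows that $\sup\|\nabla^2F\|=\sup\|\nabla^2f\|$, whatever the size of the matrices. We ask what replaces this equality in higher orders: *by exactly what factor can the passage from $f$ to $F$ enlarge the $k$-th derivative?*

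The answer is known for separable functions $f(x)=\sum_i g(x_i)$. Potapov, Skripka and Sukochev [14] proved bounds independent of the dimension, and Heinävaara's tracial joint spectral measure [8] gives the factor one. For general symmetric functions we know of no published sharp bound beyond order two.

We show that the factor is at most $k-1$ in the Frobenius norm, and that for even $k$ this is the best constant independent of the dimension. For odd $k$ we locate the best constant within an interval of length at most four, but do not determine it. For $k=3$ it lies between $\sqrt2$ and $2$. We also find the order of the best factor, for fixed $k$, in every normalized unitarily invariant norm that is dominated by the Frobenius norm.

The upper bounds rest on an integral formula for $\nabla^kF$ with the same two-term shape as the formula in [11]. We derive it from an identity of Littlewood–Paley type for the eigenvalues of $A+\tau B$ with $\tau$ complex. Using these complex eigenvalues to produce positive measures is an idea of Stahl [17]; see also [6]. For separable $f$, our identity is closely related to the measure in [8] and to the pinching measure of Dinh, Le and Vuong [5]. The lower bounds come from matrices whose eigenvalues form pairs with gaps of very different sizes. A standard logarithmic cutoff lets $f$ behave like a different polynomial at each scale.

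## 2 Notation and preliminary results

We write $S^n$ for the space of real symmetric $n\times n$ matrices, and $\|\cdot\|$ for the Euclidean and Frobenius norms. For $v\in\mathbb R^n$, let $P(v)$ be the convex hull of the permutations of $v$. A *gauge* is a norm $N$ on $\mathbb R^n$ that is invariant under permutations and sign changes and satisfies $N(e^1)=1$. We put $N(B)=N(\lambda(B))$ for $B\in S^n$, and

$$d(N)=\max_{x\ne0}\frac{\|x\|}{N(x)}.$$

For a symmetric $k$-linear form $T$, write $T[h^k]=T[h,\dots,h]$ and $\|T\|_N=\max\{|T[h^k]|:N(h)\le1\}$. We omit the subscript in the Euclidean case. Banach's theorem [4] and the polarization formula give, respectively,

$$|T[h_1,\dots,h_k]|\le\|T\|\prod_i\|h_i\|,\qquad |T[h_1,\dots,h_k]|\le\frac{k^k}{k!}\|T\|_N\prod_iN(h_i).\tag{1}$$

Forms are extended complex-multilinearly. Thus a symmetric bilinear form satisfies $T[q,\bar q]=T[\operatorname{Re}q,\operatorname{Re}q]+T[\operatorname{Im}q,\operatorname{Im}q]$.

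Let $\kappa_k(N)$ be the least constant such that

$$\sup_{A\in S^n}\|\nabla^k(f\circ\lambda)(A)\|_N\le\kappa_k(N)\sup_{x\in\mathbb R^n}\|\nabla^kf(x)\|_N$$

for all symmetric $f\in\mathcal C^k(\mathbb R^n)$ with bounded $k$-th derivative. Restriction to diagonal matrices shows that $\kappa_k(N)\ge1$. For the Euclidean norm on $\mathbb R^n$ we write $\kappa_k(n)$.

Fix $A,B\in S^n$. For $\tau=\xi+\mathrm i\eta$ in the open upper half-plane $\mathbb H$, let $z(\tau)\in\mathbb C^n$ list the eigenvalues of $A+\tau B$. We use the following facts from [10, Chapter II, §§1 and 6].

- Outside a finite set $Z\subset\mathbb H$, the list can locally be chosen holomorphic, uniquely up to a permutation.
- Near $\tau_0\in Z$, its entries are convergent power series in $(\tau-\tau_0)^{1/\nu}$ with $\nu\le n$.
- Near each real point, the list can be chosen holomorphic and real for real $\tau$ (Rellich's theorem).

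In particular, near the origin

$$z(\tau)=a+\tau b+O(\tau^2),\qquad a=\lambda(A).$$

Up to order within the blocks of $a$, the vector $b$ is the one described in [11, Lemma 2.3]. It is the diagonal of $B$ in a suitable orthonormal eigenbasis of $A$.

Define $x(\tau),y(\tau)\in\mathbb R^n$, $q(\tau)\in\mathbb C^n$ and a measure $\omega$ on $\mathbb H$ by

$$z=x+\tau y,\qquad q=z'-y,\qquad d\omega=\frac{d\xi\,d\eta}{\pi|\tau|^2}.$$

The triple $(x,y,q)$ is determined up to a simultaneous permutation, which affects none of the integrands below.

**Lemma 2.1** *We have $x(\tau)\in P(\lambda(A))$ and $y(\tau)\in P(\lambda(B))$. Also $b\in P(\lambda(B))$.*

**Proof.** Choose a unitary $U$ such that $U^*(A+\tau B)U$ is triangular with diagonal $z$. The diagonals of $U^*AU$ and $U^*BU$ are real, so they equal $x$ and $y$. By Schur's majorization theorem [9], the diagonal of a Hermitian matrix $C$ lies in $P(\lambda(C))$. This gives all three claims. ■

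The next identity drives all the upper bounds.

**Lemma 2.2** *For every symmetric $h\in\mathcal C^2(\mathbb R^n)$,*

$$h(\lambda(B))=h(b)+\int_{\mathbb H}\nabla^2h(y)[q,\bar q]\,d\omega,\tag{2}$$

*and the integral converges absolutely. In particular,*

$$2\int_{\mathbb H}\|q\|^2\,d\omega=\|B\|^2-\|b\|^2.\tag{3}$$

**Proof.** Put $\varphi=\eta\,h(y)$. This function is single-valued because $h$ is symmetric. Off $Z$ the vector $\eta y=\operatorname{Im}z$ is harmonic, so $\eta\Delta y+2y_\eta=0$. The Cauchy–Riemann equations give $q=\eta(y_\eta+\mathrm iy_\xi)$. Hence

$$\Delta\varphi=\eta\big(\nabla^2h(y)[y_\xi,y_\xi]+\nabla^2h(y)[y_\eta,y_\eta]\big)=\eta^{-1}\nabla^2h(y)[q,\bar q].$$

By Rellich's theorem, $y=\operatorname{Im}z/\eta$ extends real-analytically across the real axis. So $\varphi$ is $\mathcal C^2$ up to that axis and vanishes on it.

Apply Green's second identity to $\varphi$ and the harmonic function $\eta/|\tau|^2$. The domain is a half-annulus $\{\tau\in\mathbb H:r<|\tau|<R\}$ containing $Z$, with small discs around the points of $Z$ removed. The real segments contribute nothing, since both functions vanish there. Near $\tau_0\in Z$ the function $\varphi$ is bounded, while $q$ and $\nabla\varphi$ are $O(|\tau-\tau_0|^{1/n-1})$. The small circles therefore contribute nothing in the limit. In polar coordinates $\tau=\rho e^{\mathrm i\theta}$ we obtain

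$$\int_{r<|\tau|<R}\nabla^2h(y)[q,\bar q]\,d\omega=I(R)-I(r),$$

where

$$I(\rho)=\frac1\pi\int_0^\pi\Big(2h(y)+\rho\,\frac{\partial}{\partial\rho}h(y)\Big)\sin^2\theta\,d\theta.$$

Near zero, $z=\sum_{j\ge0}z_j\tau^j$ with real coefficients and $z_1=b$. Near infinity, Rellich's theorem for $B+\tau^{-1}A$ gives $z=\sum_{j\le1}z_j\tau^j$ with real coefficients and $z_1=\lambda(B)$. In both cases

$$y=\sum_jz_j\,\rho^{j-1}\,\frac{\sin j\theta}{\sin\theta}.$$

Since $|\sin j\theta|\le|j|\sin\theta$, we have $y\to z_1$ and $\rho\,\partial y/\partial\rho\to0$, uniformly in $\theta$. Thus $I(r)\to h(b)$ as $r\to0$, and $I(R)\to h(\lambda(B))$ as $R\to\infty$.

For $h=\|\cdot\|^2$, monotone convergence gives (3). Since $y$ is bounded, dominated convergence then gives (2) in general. ■

For the lower bounds we need a cutoff that barely disturbs $k$-th derivatives.

**Lemma 2.3** *Let $G$ be a smooth function on a Euclidean space with $\nabla^kG$ bounded, and let $R,\epsilon>0$. There is a smooth radial function $\chi$, with compact support and values in $[0,1]$, that equals one on the ball of radius $R$ and satisfies*

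$$\|\nabla^k(\chi G)-\chi\nabla^kG\|\le\epsilon\quad\text{everywhere}.$$

**Proof.** Taylor's formula gives $\|\nabla^jG(u)\|\le C\|u\|^{k-j}$ for $\|u\|\ge1$ and $0\le j\le k$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For $L\ge1$ put $\chi(u)=\vartheta(L^{-1}\log\|u\|)$, with $\chi(0)=1$.

Then $\chi=1$ for $\|u\|\le e^L$. Moreover $\|\nabla^j\chi(u)\|\le C'L^{-1}\|u\|^{-j}$ for $1\le j\le k$, with $C'$ independent of $L$. By Leibniz's rule the error is $O(1/L)$ uniformly, so a large $L$ works. ■

## 3 Upper bounds for the derivatives

We begin with a formula valid in all orders and at all matrices, including those with repeated eigenvalues.

**Theorem 3.1** *Let $k\ge2$ and let $f\in\mathcal C^k(\mathbb R^n)$ be symmetric. Then $f\circ\lambda$ is $\mathcal C^k$, and for all $A,B\in S^n$,*

$$\nabla^k(f\circ\lambda)(A)[B^k]=\nabla^kf(a)[b^k]+k(k-1)\int_{\mathbb H}\nabla^kf(x)[y^{k-2},q,\bar q]\,d\omega.\tag{4}$$

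**Proof.** Suppose first that $f$ is a polynomial. Fix $t>0$ and consider the pair $(A,A+tB)$, marking its data with tildes and calling its complex parameter $s$. The map $\tau=ts/(1+s)$ is an automorphism of $\mathbb H$, and

$$A+s(A+tB)=(1+s)(A+\tau B).$$

Hence $\tilde z(s)=(1+s)z(\tau)=x+s(x+ty)$. It follows that $\tilde y=x+ty$ and $\tilde b=a+tb$, and that

$$\tilde q=z+\frac{t}{1+s}z'-x-ty=\frac{t}{1+s}\,q.$$

The change of variables also gives $d\omega(\tau)=|1+s|^{-2}d\omega(s)$. So Lemma 2.2, applied to the new pair with $h=f$, reads

$$f(\lambda(A+tB))=f(a+tb)+t^2\int_{\mathbb H}\nabla^2f(x+ty)[q,\bar q]\,d\omega.\tag{5}$$

Both sides are polynomials in $t$. Comparing coefficients proves (4) in every order at least two, and gives $\nabla(f\circ\lambda)(A)[B]=\nabla f(a)[b]$. With Lemma 2.1 and (3), this shows that for polynomial $f$ and every $j\ge0$,

$$\|\nabla^j(f\circ\lambda)(A)\|\le C_j\max_{\|v\|\le\|A\|}\|\nabla^jf(v)\|.\tag{6}$$

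For general $f$, choose polynomials $f_\nu$ converging to $f$, together with their derivatives up to order $k$, uniformly on compact sets. By averaging over permutations we may take them symmetric. Applying (6) to their differences shows that the derivatives of $f_\nu\circ\lambda$ up to order $k$ converge locally uniformly. So $f\circ\lambda$ is $\mathcal C^k$, and (4) passes to the limit by (3). ■

**Note 3.2** The smoothness assertion is the known theorem recalled in the introduction. For $k=2$, the two terms of (4) are the two terms of [11, Theorem 3.3], taken in an eigenbasis in which the diagonal of $B$ is $b$.

**Theorem 3.3** *Let $k\ge2$ and let $f\in\mathcal C^k(\mathbb R^n)$ be symmetric. For every $A\in S^n$,*

$$\|\nabla^k(f\circ\lambda)(A)\|\le(k-1)\max_{v\in P(\lambda(A))}\|\nabla^kf(v)\|.$$

*Hence $\kappa_k(n)\le k-1$. Moreover, if a gauge satisfies $N\le\|\cdot\|$, then*

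$$\kappa_k(N)\le1+\binom k2\frac{k^k}{k!}\,d(N)^2.$$

**Proof.** Let $M$ be the maximum on the right. By (1), (4) and Lemma 2.1,

$$|\nabla^k(f\circ\lambda)(A)[B^k]|\le M\Big(\|b\|^k+k(k-1)\int_{\mathbb H}\|y\|^{k-2}\|q\|^2\,d\omega\Big).$$

The function $h=\|\cdot\|^k$ is symmetric and $\mathcal C^2$, and $\nabla^2h(y)[q,\bar q]\ge k\|y\|^{k-2}\|q\|^2$. A second use of Lemma 2.2 therefore gives

$$k\int_{\mathbb H}\|y\|^{k-2}\|q\|^2\,d\omega\le\|B\|^k-\|b\|^k.$$

Combining the two inequalities,

$$|\nabla^k(f\circ\lambda)(A)[B^k]|\le M\big((k-1)\|B\|^k-(k-2)\|b\|^k\big)\le(k-1)M\|B\|^k.$$

For the last assertion, suppose that $\|\nabla^kf\|_N\le1$ everywhere and $N(B)\le1$. Lemma 2.1 gives $N(b)\le1$ and $N(y)\le1$. Also $N(\operatorname{Re}q)^2+N(\operatorname{Im}q)^2\le\|q\|^2$. So the integrand in (4) has modulus at most $(k^k/k!)\|q\|^2$. By (3), $2\int\|q\|^2d\omega\le d(N)^2$, and the bound follows. ■

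**Corollary 3.4** *Let $j\ge1$. If $f\in\mathcal C^j(\mathbb R^n)$ is symmetric and $\nabla^jf$ is $L$-Lipschitz, then $\nabla^j(f\circ\lambda)$ is $jL$-Lipschitz in the Frobenius norm.*

**Proof.** Radial mollifications $f_\epsilon$ of $f$ are symmetric and satisfy $\|\nabla^{j+1}f_\epsilon\|\le L$. So $\nabla^j(f_\epsilon\circ\lambda)$ is $jL$-Lipschitz. This property survives the locally uniform limit $f_\epsilon\circ\lambda\to f\circ\lambda$, by the Arzelà–Ascoli theorem. ■

## 4 Optimality of the bounds

Call a function of $(u_0,\dots,u_j)$ *even* if it is even in each of $u_1,\dots,u_j$. No condition is placed on $u_0$. Throughout this section, $\sigma_0,\dots,\sigma_m$ are real numbers and each $T_j$, for $0\le j\le m$, is an even homogeneous polynomial of degree $k$ in $u_0,\dots,u_j$. We regard $T_j$ as a function of further variables when convenient. Define

$$\Sigma_m=T_0(\sigma_0)+\sum_{j=1}^m\big(T_j(\sigma_0,\dots,\sigma_j)-T_j(\sigma_0,\dots,\sigma_{j-1},0)\big).$$

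If all the $T_j$ come from a single polynomial, this sum telescopes. The following lemma shows that one function can use a different polynomial in each summand, at almost no cost in its $k$-th derivative.

**Lemma 4.1** *For every $\epsilon>0$ there are positive numbers $\delta_1,\dots,\delta_m$ and a smooth even function $g_m$ on $\mathbb R^{m+1}$ with the following properties.*

*(i) At every point, $\nabla^kg_m$ is within $\epsilon$ of the convex hull of the constant forms $\nabla^kT_0,\dots,\nabla^kT_m$.*

*(ii) Let*

$$\gamma_m(t)=\Big(t\sigma_0,\sqrt{\delta_1^2+t^2\sigma_1^2},\dots,\sqrt{\delta_m^2+t^2\sigma_m^2}\Big).$$

*The Taylor coefficient of $t^k$ in $g_m(\gamma_m(t))$ at zero is within $\epsilon$ of $\Sigma_m$.*

**Proof.** We use induction on $m$, starting from $g_0=T_0$. Suppose $g_{m-1}$ and $\gamma_{m-1}$ have been constructed with tolerance $\epsilon/2$. For $u\in\mathbb R^m$ and $v\in\mathbb R$ put

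$$G(u,v)=g_{m-1}(u)-T_m(u,v).$$

This function is even and has bounded $k$-th derivative. Take $\chi$ from Lemma 2.3, with tolerance $\epsilon/2$ and $R>\|\gamma_{m-1}(0)\|$. For $\delta=\delta_m$ larger than the radius of the support of $\chi$, define

$$g_m(u,v)=T_m(u,v)+(\chi G)(u,v-\delta)+(\chi G)(u,v+\delta).$$

This function is smooth and even, and its last two terms have disjoint supports. Since $\nabla^kT_m$ is constant, $\nabla^kg_m(u,v)$ is within $\epsilon/2$ of

$$(1-c)\nabla^kT_m+c\,\nabla^kg_{m-1}(u)$$

for some $c\in[0,1]$. This proves (i).

For $t$ near zero,

$$g_m(\gamma_m(t))=g_{m-1}(\gamma_{m-1}(t))+T_m(\gamma_m(t))-T_m(\gamma_{m-1}(t),v_\delta(t)),$$

where $v_\delta(t)=\sqrt{\delta^2+t^2\sigma_m^2}-\delta$. Because $T_m$ is even, $T_m(\gamma_m(t))$ is a polynomial in $t$. Its coefficient of $t^k$ is $T_m(\sigma_0,\dots,\sigma_m)$.

Now let $\delta\to\infty$, keeping $\chi$ and $\gamma_{m-1}$ fixed. Every Taylor coefficient of $v_\delta$ tends to zero. So the coefficient of $t^k$ in $T_m(\gamma_{m-1}(t),v_\delta(t))$ tends to that of $T_m(\gamma_{m-1}(t),0)$, which is $T_m(\sigma_0,\dots,\sigma_{m-1},0)$. A large $\delta$ therefore gives (ii). ■

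We next realize the curve $\gamma_m$ by eigenvalues. Let $n\ge2m+1$ and define $u:\mathbb R^n\to\mathbb R^{m+1}$ by

$$u_0(x)=x_n,\qquad u_j(x)=\frac{x_{2j-1}-x_{2j}}{\sqrt2}\quad(1\le j\le m).$$

Note that $\|u(x)\|\le\|x\|$. Let $B\in S^n$ have entries $\sigma_j/\sqrt2$ in positions $(2j-1,2j)$ and $(2j,2j-1)$ for $1\le j\le m$, the entry $\sigma_0$ in position $(n,n)$, and zeros elsewhere. Then $\|B\|^2=\sum_{j=0}^m\sigma_j^2$.

**Lemma 4.2** *For every $\epsilon>0$ there are a diagonal matrix $A$ and a smooth, compactly supported symmetric function $f$ on $\mathbb R^n$ with the following properties.*

*(i) At every point, $\nabla^kf$ is within $2\epsilon$ of the convex hull of zero and the forms $\nabla^k(T_j\circ u\circ\Pi)$, where $\Pi$ runs over the permutation matrices.*

*(ii) $\big|\nabla^k(f\circ\lambda)(A)[B^k]-k!\,\Sigma_m\big|\le k!\,\epsilon$.*

*Consequently, if $B\ne0$, $\Lambda>0$, and $|T_j(u(x))|\le\Lambda N(x)^k$ for all $j$ and $x$, then*

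$$\kappa_k(N)\ge\frac{|\Sigma_m|}{\Lambda\,N(B)^k}.\tag{7}$$

**Proof.** Take $g_m$ from Lemma 4.1 and put $G=g_m\circ u$. This function is invariant under the group $\Gamma$ generated by the $m$ transpositions $(2j-1,2j)$. Define $\beta(t)\in\mathbb R^n$ by

$$\beta_{2j-1}(t)=-\beta_{2j}(t)=\sqrt{(\delta_j^2+t^2\sigma_j^2)/2},\qquad\beta_n(t)=t\sigma_0,$$

with all other entries zero. Then $u(\beta(t))=\gamma_m(t)$.

Take $\chi$ from Lemma 2.3 for $G$, with tolerance $\epsilon$ and $R>\|\beta(0)\|$. Choose $c\in\mathbb R^n$ whose stabilizer is exactly $\Gamma$, and whose distinct permutations are further apart than the diameter of the support of $\chi$. Set

$$f(x)=2^{-m}\sum_\Pi(\chi G)(\Pi x-c),\qquad A=\operatorname{Diag}(c+\beta(0)).$$

The function $f$ is symmetric. The $2^m$ terms in a coset $\Gamma\Pi$ coincide, and terms in different cosets have disjoint supports. This gives (i).

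The matrix $A+tB$ is block diagonal, and its eigenvalues are the entries of $c+\beta(t)$. Hence $f(\lambda(A+tB))=g_m(\gamma_m(t))$ for small $t$, which gives (ii).

Finally, (i) implies $\|\nabla^kf\|_N\le k!\,\Lambda+2\epsilon\,d(N)^k$ everywhere. Letting $\epsilon\to0$ proves (7). ■

We can now prove the main theorem.

**Theorem 4.3** *If $k\ge2$ is even, then*

$$\sup_n\kappa_k(n)=k-1.$$

*If $k\ge3$ is odd, then*

$$\max\big\{(k-1)^{(k-2)/(k-1)},\ k-5\big\}\le\sup_n\kappa_k(n)\le k-1.$$

**Proof.** The upper bounds are in Theorem 3.3. For the lower bounds, fix $\alpha\in[0,1)$ and take

$$\sigma_0=\alpha,\qquad\sigma_1^2=\dots=\sigma_m^2=\frac{1-\alpha^2}{m}.$$

Then $\|B\|=1$. Let $T_0=u_0^k$. For $j\ge1$, write $r=(u_0^2+\dots+u_{j-1}^2)^{1/2}$ and set

$$T_j=-Q(u_0,r)\operatorname{Re}\big[(r+\mathrm iu_j)^\ell\big].$$

We use three choices of $Q$ and $\ell$:

| Case | Order | $Q(u_0,r)$ | $\ell$ |
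|---|---|---|---|
| I | $k$ even | $1$ | $k$ |
| II | $k\ge3$ odd | $u_0/r$ | $k$ |
| III | $k\ge5$ odd | $(3u_0r^2-4u_0^3)/r$ | $k-2$ |

The polynomial $\operatorname{Re}[(r+\mathrm iu_j)^\ell]$ is even in $u_j$ and has the parity of $\ell$ in $r$. So in each case $T_j$ is a polynomial in $u_0$, $r^2$ and $u_j^2$, homogeneous of degree $k$ in $u$. Since $|u_0|\le r$, we have $|Q|\le r^{k-\ell}$. (In Case III use $|3c-4c^3|\le1$ for $|c|\le1$.) Hence $|T_j(u)|\le\|u\|^k$, and (7) gives $\kappa_k(2m+1)\ge\Sigma_m$.

Put $w_j=\sigma_0^2+\dots+\sigma_{j-1}^2$. By the binomial theorem, the $j$-th summand of $\Sigma_m$ equals

$$\binom\ell2\,Q(\alpha,\sqrt{w_j})\,w_j^{\ell/2-1}\,\frac{1-\alpha^2}{m}+O(m^{-2}),$$

uniformly in $j$. These terms form a Riemann sum, so

$$\lim_{m\to\infty}\Sigma_m=\alpha^k+\binom\ell2\int_{\alpha^2}^1Q(\alpha,\sqrt w)\,w^{\ell/2-1}\,dw.\tag{8}$$

**Case I.** Take $\alpha=0$. The limit (8) is $\binom k2\frac2k=k-1$.

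**Case II.** The limit (8) is $k\alpha-(k-1)\alpha^k$. At $\alpha=(k-1)^{-1/(k-1)}$ this equals $(k-1)^{(k-2)/(k-1)}$.

**Case III.** Take $\alpha=1/2$. The integrand in (8) is $\frac12(3w-1)w^{(k-5)/2}$, which is nonpositive on $[0,1/4]$. The limit is therefore at least

$$\binom{k-2}2\int_0^1\tfrac12(3w-1)w^{(k-5)/2}\,dw=\frac{(k-2)(k-4)}{k-1}>k-5.$$

For $k=3$ the bound $k-5$ is trivial, so the proof is complete. ■

Thus the factor $j$ in Corollary 3.4 cannot be lowered, uniformly in $n$, for any odd $j$. The same construction handles other norms.

**Theorem 4.4** *For every $k\ge2$ and every gauge $N$,*

$$\kappa_k(N)\ge2^{-k-2}\,d(N)^2.$$

*If $N\le\|\cdot\|$, then $\kappa_k(N)$ lies between two positive multiples of $d(N)^2$, with constants depending only on $k$. In particular, for the Schatten $p$-norm with $2\le p\le\infty$, it has order $n^{1-2/p}$.*

**Proof.** For $n\le2$ we have $d(N)^2\le2$, and the lower bound follows from $\kappa_k(N)\ge1$.

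For $n\ge3$, choose $v_1\ge\dots\ge v_n\ge0$ with $N(v)=1$ and $\|v\|=d(N)$. Then $v_1\le1$. Put $m=\lfloor(n-1)/2\rfloor$, $\sigma_0=1$ and $T_0=0$, and for $j\ge1$ put

$$\sigma_j=\sqrt2\,v_{2j},\qquad T_j=u_0^{k-2}u_j^2.$$

Each coordinate of $x$ is at most $N(x)$ in modulus, so we may take $\Lambda=2$ in (7). The eigenvalues of $B$ are $1$, the numbers $\pm v_{2j}$, and possibly zero. Hence $N(B)\le1+N(v)=2$. Moreover

$$\Sigma_m=2\sum_{j=1}^mv_{2j}^2\ge\sum_{i=2}^{2m+1}v_i^2\ge d(N)^2-2.$$

By (7), $d(N)^2\le2^{k+1}\kappa_k(N)+2\le2^{k+2}\kappa_k(N)$.

The matching upper bound is in Theorem 3.3. For $p\ge2$ the $\ell_p$-norm is dominated by the Euclidean norm and has $d(N)^2=n^{1-2/p}$. ■

## 5 Examples and Conjecture

Separable functions show no loss. If $f(x)=\sum_ig(x_i)$ with $g\in\mathcal C^k(\mathbb R)$ and $k\ge2$, combine (4) with Lemma 2.2 for $h(y)=\sum_i|y_i|^k$. The result is

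$$|\nabla^k(f\circ\lambda)(A)[B^k]|\le\sup|g^{(k)}|\,\operatorname{tr}|B|^k\le\sup|g^{(k)}|\,\|B\|^k,$$

in agreement with [8].

For general functions, a loss already occurs with $3\times3$ matrices. Take $k=3$, $m=1$, $\sigma_0=\sigma_1=1/\sqrt2$, and

$$T_0=u_0^3,\qquad T_1=3u_0u_1^2-u_0^3.$$

Then $\Lambda=1$, $\|B\|=1$ and $\Sigma_1=\sqrt2$, so $\kappa_3(3)\ge\sqrt2$. The Lipschitz constant of a Hessian can thus grow by any factor below $\sqrt2$. By Corollary 3.4 it never grows by more than $2$. The exact value of $\sup_n\kappa_k(n)$ remains open for every odd $k\ge3$.

Finally, take $k=2$ and an arbitrary gauge $N$. Each off-diagonal entry $\mathcal A^{i,j}$ of the matrix of divided differences in [11] is an average of $\frac12\nabla^2f[e^i-e^j,e^i-e^j]$ over a segment. The Hessian formula there gives, for $n\ge2$,

$$\kappa_2(N)\le1+\tfrac12N(e^1-e^2)^2\,d(N)^2\le1+2\,d(N)^2.\tag{9}$$

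Now let $N$ be the $\ell_p$-norm, with $p\ge2$ and $n\ge3$. Apply (7) with $m=\lfloor(n-1)/2\rfloor$, $\sigma_0=0$, $T_0=0$, $\sigma_j=\sqrt2$, $T_j=u_j^2$ and $\Lambda=2^{1-2/p}$. Together with (9), this yields

$$\Big\lfloor\frac{n-1}2\Big\rfloor^{1-2/p}\le\kappa_2(\ell_p^n)\le1+\Big(\frac n2\Big)^{1-2/p}.$$

Here each $T_j$ is convex. By Lemma 4.2(i), adding $\epsilon\|x\|^2$ makes $f$ convex, so the lower bound persists among convex functions. The constant-factor transfer of smoothness conjectured in [1, Section 2.2] therefore fails for every $p>2$.

Inequality (9) requires no comparison between $N$ and the Euclidean norm. We expect the same to be true in all orders.

**Conjecture 5.1** *For each $k\ge3$ there is a constant $C_k$ such that $\kappa_k(N)\le C_k\,d(N)^2$ for every gauge $N$ in every dimension.*

## References

[1] J. ABERNETHY, C. LEE, and A. TEWARI. Spectral smoothing via random matrix perturbations. arXiv:1507.03032, 2015.

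[2] S. ARUNACHALAM and P. YAO. Positive spectrahedra: invariance principles and pseudorandom generators. arXiv:2101.08141, 2021.

[3] J.M. BALL. Differentiability properties of symmetric and isotropic functions. *Duke Mathematical Journal*, 51:699–728, 1984.

[4] S. BANACH. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7:36–44, 1938.

[5] T.H. DINH, C.T. LE, and T.D. VUONG. Positive planar measures for spectral pinching and the corrected BMV conjecture. arXiv:2610.31851, 2026.

[6] A. EREMENKO. Herbert Stahl's proof of the BMV conjecture. arXiv:1312.6003, 2013.

[7] Y. GRABOVSKY, O. HIJAB, and I. RIVIN. Differentiability of functions of matrices. arXiv:math/0310086, 2003.

[8] O. HEINÄVAARA. Tracial joint spectral measures. arXiv:2310.03227, 2023.

[9] R.A. HORN and C.R. JOHNSON. *Matrix Analysis*. Cambridge University Press, 1985.

[10] T. KATO. *Perturbation Theory for Linear Operators*. Springer-Verlag, Berlin, second edition, 1976.

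[11] A.S. LEWIS and H.S. SENDOV. Twice differentiable spectral functions. *SIAM Journal on Matrix Analysis and Applications*, 23:368–386, 2001.

[12] Y. NESTEROV. Implementable tensor methods in unconstrained convex optimization. *Mathematical Programming*, 186:157–183, 2021.

[13] Y. NESTEROV and B.T. POLYAK. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

[14] D. POTAPOV, A. SKRIPKA, and F. SUKOCHEV. Spectral shift function of higher order. *Inventiones Mathematicae*, 193:501–538, 2013.

[15] H.S. SENDOV. The higher-order derivatives of spectral functions. *Linear Algebra and its Applications*, 424:240–281, 2007.

[16] M. ŠILHAVÝ. Differentiability properties of isotropic functions. *Duke Mathematical Journal*, 104:367–373, 2000.

[17] H.R. STAHL. Proof of the BMV conjecture. *Acta Mathematica*, 211:255–290, 2013.

[18] J. SYLVESTER. On the differentiability of $O(n)$ invariant functions of symmetric matrices. *Duke Mathematical Journal*, 52:475–483, 1985.
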